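\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,a4}

\DeclareMathOperator{\CR}{\mathsf{CR}}
\def\SX{{\mathscr X}} \def\SB{{\mathscr B}} \def\SC{{\mathscr C}} \def\SW{{\mathscr W}}
\def\Xb{\mathbf{X}} \def\Zb{\mathbf{Z}} \def\0b{\mathbf{0}}
\def\xb{\mathbf{x}} \def\yb{\mathbf{y}} \def\zb{\mathbf{z}}
\def\ub{\mathbf{u}} \def\vb{\mathbf{v}}
\def\dd{\mathrm{d}} \def\vol{\mathrm{vol}} \def\Ex{\mathsf{E}} \def\ee{\mathsf{e}}
\def\eps{\varepsilon} \def\RR{\mathbb{R}}
\newcommand{\fin}{\mbox{}~\hfill\mbox{$\Box$}}
\newcommand{\carre}{\mbox{}~\hfill\rule{2mm}{2mm}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Optimality gap of incremental space-filling design based on coverings:
high-dimensional hypercubes and convex bodies}
\author{Claude}
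\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper analyses the incremental design method of Nogales G\'omez, Pronzato and Rendas,
which greedily minimizes the $L^p$ quantization error of the uniform measure. On numerical
evidence, these authors suggested that its covering radius is at least 50\% efficient, and
possibly more. We treat both questions in large dimension $d$, for the exact criterion
optimized over the whole domain. In the hypercube $[0,1]^d$, the choice $p=d^2$ gives
efficiency $1-O(\log d/d)$ simultaneously for all design sizes $n\geq1$, whereas every
nested construction loses at least a constant times $1/d$ at some size. When $\log p=o(d)$,
the efficiency in the hypercube tends to one uniformly in $n$ if and only if
$p/d\to\infty$. Over convex bodies whose diameter is at most $d^a$ times their volume radius
($a>0$ fixed), and over sizes $n\geq\exp(C_a\log^2d)$, the worst-case efficiency for $p=d^2$
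tends exactly to $1/2$. The guarantees come from two inequalities on the decay of fractional
covering numbers, one for the hypercube and one, dimension-free, for all convex bodies.

\medskip\noindent
{\bf keywords} Covering radius; Greedy algorithm; Quantization; Fractional covering;
Computer experiments; Space-filling design
\end{abstract}

\section{Introduction and motivation}

The paper is concerned with ordered designs $\xb_1,\xb_2,\ldots$ in a domain
$\SX\subset\RR^d$, to be used when the number of runs of an experiment is not known in
advance. Each prefix $\Xb_n=\{\xb_1,\ldots,\xb_n\}$ should have a covering radius
$\CR(\Xb_n)$ close to the smallest value $\CR_n^\star$ that $n$ points can achieve. We write
$$
\Gamma_n=\CR(\Xb_n)/\CR_n^\star ,
$$
so that $1/\Gamma_n$ is the efficiency of $\Xb_n$ and $\Gamma_n-1$ its optimality gap.

Nogales G\'omez, Pronzato and Rendas \cite{NPR} set the goal of finding incremental
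algorithms for which this gap is small at every $n$. They proposed to maximize greedily an
integrated covering measure $I_{B,q}$, which amounts to minimizing the $L^p$ quantization
error with $p=q+1$. Submodularity \cite{NWF} guarantees the value of $I_{B,q}$, but not the
covering radius. Because the method outperformed coffee-house design in their experiments,
they suggested that it inherits the 50\% efficiency of the latter, and that a stronger
guarantee may hold.

\paragraph{Background.}
Coffee-house design, or greedy packing, satisfies $\Gamma_n\leq2$ for all $n$
\cite{Gonzalez}. It also has the best possible uniform bound on the mesh-ratio \cite{PZ1},
and exact implementations on polytopal domains are given in \cite{YG}. For greedy
quantization, the optimal rate $n^{-1/d}$ of the quantization error is proved in
\cite{LP,ELP}. Random and incremental designs with small quantization error in
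high-dimensional hypercubes are studied in \cite{PZ2}.

Two limiting regimes are well understood. For fixed $d$, concatenating optimal designs of
sizes $1,2,4,\ldots$ gives $\limsup_n\Gamma_n\leq4^{1/d}$ in a convex body. When $n$ grows
at a fixed exponential rate in $d$, coverings of product spaces are governed by
rate-distortion theory \cite{Berger,Kontoyiannis}. Neither fact gives a bound uniform in
$n$, and neither concerns the algorithm of \cite{NPR}. We know of no published guarantee
better than $1/2$ that holds at all sizes in the high-dimensional Euclidean hypercube.

\paragraph{Claims and outline of the arguments.}
We prove the following for the method of \cite{NPR}, as $d\to\infty$.
\begin{itemize}
\item[(\textit{i})] In $[0,1]^d$ with $p=d^2$, we have $\sup_{n\geq1}\Gamma_n=1+O(\log d/d)$
(Theorem~\ref{T:cube}). No nested construction can improve this gap by more than a factor
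of order $\log d$ (Theorem~\ref{T:lower}).
\item[(\textit{ii})] In $[0,1]^d$ with $p\geq1$ and $\log p=o(d)$, the gap tends to zero
uniformly in $n$ if and only if $p/d\to\infty$ (Theorems~\ref{T:cube} and~\ref{T:lower}).
\item[(\textit{iii})] For $p=d^2$, over convex bodies with diameter at most $d^a$ times the
volume radius and sizes $n\geq\exp(C_a\log^2d)$, the supremum of $\Gamma_n$ tends to $2$
(Theorem~\ref{T:convex}).
\end{itemize}
The suggested 50\% guarantee therefore holds asymptotically in the range
(\textit{iii}), where it cannot be improved. In the hypercube the efficiency tends to 100\%.

The guarantees are obtained in two stages. We first show that the greedy algorithm almost
reaches any radius $s$ once $n$ exceeds the fractional covering number at radius $s$ by a
factor that does not depend on $s$. We then show that this factor is recovered by enlarging
the optimal radius, by $1+O(\log d/d)$ in the hypercube and by $2$ in a convex body.

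All results concern the exact criterion and exact optimization over $\SX$, whereas the
implementation in \cite{NPR} uses finite sets for both. Constants are not optimized, and the
bounds are not informative in dimensions as small as those of the examples in \cite{NPR}.

\paragraph{Paper organization.}
Section~\ref{S:greedy} relates the greedy algorithm to fractional coverings.
Section~\ref{S:cube} treats the hypercube and the choice of $p$, and
Section~\ref{S:convex} treats convex bodies. The longer proofs are in the appendix.

\paragraph{Basic definitions and notation.}
The domain $\SX$ is a convex body (compact, convex, with nonempty interior), $D$ is its
diameter and $\mu$ its uniform probability measure. The closed Euclidean ball with center
$\zb$ and radius $r$ is $\SB(\zb,r)$, and $V_d=\vol\,\SB(\0b,1)$. Logarithms are natural.
For a finite set $\Zb\subset\SX$ we put $d(\xb,\Zb)=\min_{\zb\in\Zb}\|\xb-\zb\|$ and
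$\CR(\Zb)=\max_{\xb\in\SX}d(\xb,\Zb)$. Projecting the center of a ball onto $\SX$ can only
enlarge its intersection with $\SX$, so centers may always be taken in $\SX$.

The volume radius and the aspect ratio of $\SX$ are
$$
\rho=(\vol\,\SX/V_d)^{1/d},\qquad A=D/\rho\geq2 ,
$$
and comparing volumes gives $\CR_n^\star\geq\rho\,n^{-1/d}$. By Stirling's formula,
\begin{equation}\label{Vd}
(2\pi\ee/d)^{d/2}/(3\sqrt d)\leq V_d\leq(2\pi\ee/d)^{d/2},
\end{equation}
so that $A\leq\sqrt{2\pi\ee}$ for the hypercube $\SC_d=[0,1]^d$. For $\xb\in\SX$ and
$t\leq D$, the set $\SX\cap\SB(\xb,t)$ contains $\xb+(t/D)(\SX-\xb)$, whence
\begin{equation}\label{homothety}
\mu(\SB(\xb,t))\geq(t/D)^d .
\end{equation}

\section{Performance guarantee for the greedy algorithm}\label{S:greedy}

\subsection{Greedy sequences and fractional coverings}

Let $p=q+1\geq1$ and $\Phi(\Zb)=\int d^p(\xb,\Zb)\,\mu(\dd\xb)$, with the convention
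$d(\xb,\emptyset)=D$. For $B\geq D$ and $\Zb\neq\emptyset$, the criterion of \cite{NPR} is
$$
I_{B,q}(\Zb)=\int_0^Br^q\,\mu\{\xb:d(\xb,\Zb)\leq r\}\,\dd r=\{B^p-\Phi(\Zb)\}/p .
$$
We call $(\xb_n)$ a \emph{greedy sequence of order $p$} if each $\xb_n$ minimizes
$\Phi(\Xb_{n-1}\cup\{\xb\})$ over $\xb\in\SX$, with $\Xb_0=\emptyset$ and ties broken
arbitrarily. We write $\Phi_n=\Phi(\Xb_n)$. The gains $g_n=\Phi_{n-1}-\Phi_n$ are positive,
and they are non-increasing by submodularity.

For $s>0$ define
$$
\omega(s)=\inf_\xi\,\sup_{\zb}\,\xi(\SB(\zb,s)),
$$
where $\xi$ ranges over the probability measures on $\SX$. The non-increasing function
$1/\omega$ is the dual form of the fractional covering number; see \cite{AS}. Clearly
$\omega(\CR_n^\star)\geq1/n$. By Fubini's theorem, every probability measure $\nu$ satisfies
\begin{equation}\label{fubini}
\omega(s)\geq\inf_{\xb\in\SX}\nu(\SB(\xb,s)).
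\end{equation}
Taking $\nu=\mu$ in \eqref{fubini} and $\xi=\mu$ in the definition, we get
\begin{equation}\label{omega}
\min\{1,s/D\}^d\leq\omega(s)\leq(As/D)^d .
\end{equation}

\subsection{From the quantization error to the covering radius}

Comparing a greedy covering with a fractional one is a classical idea \cite{Lovasz}; see
\cite{RV} for compact metric spaces and a prescribed radius. In the next theorem one
sequence serves all radii. The last step of the proof is a micro-macro inequality of the
kind used in \cite{LP,ELP}.

\begin{theorem}\label{T:greedy}
Let $\SX$ be a convex body, let $p\geq2d$, and put
$$
L=2(p+2)(\log A+3),\qquad \kappa=\{\ee A(1+p/d)\}^{d/(p+d)} .
$$
For every greedy sequence of order $p$, every $n$ and every $s>0$,
$$
n\,\omega(s)\geq L\quad\Longrightarrow\quad\CR(\Xb_n)\leq\kappa\,s .
$$
\end{theorem}

\pf Let $t>0$ and $m\geq0$. Adding $\zb$ to $\Xb_m$ decreases $\Phi$ by at least the mass of
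$\SB(\zb,t)$ for the measure $(d^p(\xb,\Xb_m)-t^p)_+\,\mu(\dd\xb)$. This measure has total
mass at least $\Phi_m-t^p$. Hence $g_{m+1}\geq\omega(t)(\Phi_m-t^p)$, and
$$
(\Phi_{m+1}-t^p)_+\leq(1-\omega(t))\,(\Phi_m-t^p)_+ .
$$
Put $s_j=s\,\ee^j$. If $\Phi_m\leq2s_{j+1}^p$, then $\Phi$ is at most $2s_j^p$ after
$\lceil(p+1)/\omega(s_j)\rceil\leq(p+2)/\omega(s_j)$ further steps. Initially
$\Phi_0\leq s_j^p$ for the first $j$ with $s_j\geq D$. For the smaller $j$, \eqref{omega}
and monotonicity give
$$
1/\omega(s_j)\leq\min\{1,(A\ee^{-j})^d\}/\omega(s).
$$
Since $\sum_{j\geq0}\min\{1,(A\ee^{-j})^d\}\leq\log A+3$, we reach $\Phi_m\leq2s^p$ at some
$m\leq L/(2\omega(s))\leq n/2$. The gains being non-increasing,
\begin{equation}\label{gain-up}
g_{n+1}\leq\frac{\Phi_m}{n+1-m}\leq\frac{4s^p}{n}\leq\frac4L\,s^p\,(As/D)^d .
\end{equation}

Now let $R=\CR(\Xb_n)=d(\ub,\Xb_n)$ and $\theta=d/(p+d)\leq1/3$. Adding $\ub$ to $\Xb_n$
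lowers the distance to the design from at least $(1-\theta)R$ to at most $\theta R$ on
$\SB(\ub,\theta R)$. Using \eqref{homothety}, $\theta^p\leq(1-\theta)^p/2$ and
$(1-\theta)^p\geq\ee^{-d}$, we obtain
$$
g_{n+1}\geq\tfrac12\,\ee^{-d}R^p\,(\theta R/D)^d .
$$
As $L\geq8$, comparison with \eqref{gain-up} yields $(R/s)^{p+d}\leq(\ee A/\theta)^d$.
\carre

\begin{remark}[Large designs]\rm
Theorem~\ref{T:greedy} gives $\CR(\Xb_n)\leq\kappa\CR^\star_{\lfloor n/L\rfloor}$ for
$n\geq L$. Since $n^{1/d}\CR_n^\star$ has a finite positive limit \cite[Sect.~10]{GL}, we
have $\limsup_n\Gamma_n\leq\kappa L^{1/d}$. This is $1+O(\log d/d)$ when $p=d^2$ and $A$ is
polynomial in $d$. To get a bound at finite $n$, one must know how fast $\omega$ grows
beyond the radius $\CR_n^\star$. \fin
\end{remark}

\section{Designs in the hypercube}\label{S:cube}

\subsection{A guarantee for all design sizes}

In the hypercube, multiplying the squared radius by $1+\eps$ saves a factor exponential in
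$\eps d$, up to a polynomial loss and until the trivial bound $\omega\leq1$ intervenes. The
loss is the same at every radius, which is what makes the final bound uniform in $n$. We
state the result for two dimensions $d$ and $k$, which need not be equal.

\begin{proposition}\label{P:cube}
There are absolute constants $c\in(0,1/4]$ and $C_1\geq1$ with the following property.
Suppose that $\SC_d$ is covered by $n=\ee^{\alpha d}$ balls of radius $\sigma\sqrt d$. Then
$\sigma^2\geq1/4-\alpha/2$. Moreover, for all $k\geq1$ and $\eps\in[1/k,1]$, the function
$\omega$ of $\SC_k$ satisfies
$$
\omega\bigl(\sigma\sqrt{(1+\eps)k}\bigr)\geq
\frac{\min\{1,\ee^{(c\eps-\alpha)k}\}}{C_1k^5}.
$$
\end{proposition}

The proof is in the appendix.

\begin{theorem}\label{T:cube}
There are absolute constants $c_0,C>0$ such that, if $2d\leq p\leq\ee^{c_0d}$, every greedy
sequence of order $p$ in $\SC_d$ satisfies
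$$
\Gamma_n\leq1+C\left(\frac dp\log\frac pd+\frac{\log p}{d}\right)\qquad
\mbox{for all }n\geq1 .
$$
In particular, $\sup_n\Gamma_n=1+O(\log d/d)$ for $p=d^2$.
\end{theorem}

\pf We prove a slightly more general inequality. Let $(\xb_j)$ be greedy of order $p$ in
$\SC_k$, with $2k\leq p\leq\ee^{c_0k}$, and let $L$ and $\kappa$ be the constants of
Theorem~\ref{T:greedy} for $\SC_k$. Put
$$
\Lambda=2C_1k^5L,\qquad \eps=\frac{\log\Lambda}{ck}=O\Bigl(\frac{\log p}{k}\Bigr).
$$
Then $\eps\in[1/k,1]$ if $c_0$ is small enough. For any $d$ and $n$, let $\sigma\sqrt d$ be
the optimal $n$-point covering radius of $\SC_d$, and let $n=\ee^{\alpha d}$. We claim that
\begin{equation}\label{cross}
\CR(\Xb_j)\leq\kappa\,\sigma\sqrt{(1+\eps)k}\qquad\mbox{for }j=\lfloor n^{k/d}\rfloor .
\end{equation}

Suppose first that $\ee^{\alpha k}\geq\Lambda$. Since $j\geq\ee^{\alpha k}/2$,
Proposition~\ref{P:cube} gives
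$$
j\,\omega\bigl(\sigma\sqrt{(1+\eps)k}\bigr)\geq
\frac{\min\{\ee^{\alpha k},\ee^{c\eps k}\}}{2C_1k^5}=L ,
$$
and Theorem~\ref{T:greedy} applies.

Otherwise $\alpha<c\eps\leq\eps/4$, so that $4\sigma^2\geq1-\eps/2\geq1/(1+\eps)$. By
symmetry and strict convexity of $\xb\mapsto\Phi(\{\xb\})$, the point $\xb_1$ is the center
of $\SC_k$. Therefore $\CR(\Xb_j)\leq\sqrt k/2\leq\sigma\sqrt{(1+\eps)k}$.

This proves \eqref{cross}. Since $A\leq\sqrt{2\pi\ee}$, we have
$\kappa=1+O((k/p)\log(p/k))$, and the theorem is the case $k=d$. \carre

\medskip
Optimization in dimension $d$ is expensive. A prescribed small gap can be reached by running
the algorithm only in dimensions that do not grow with $d$.

\begin{corollary}\label{C:product}
For every large enough $k$ and every $d\geq k$, there is a sequence in $\SC_d$ with
$\sup_n\Gamma_n\leq1+O(\log k/k)$, the implied constant being absolute. Its first $n$ points
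are concatenations of points from at most two greedy sequences in dimensions smaller than
$2k$, each run for at most $4n^{2k/d}$ iterations.
\end{corollary}

\pf Write $d=\sum_ik_i$, with all $k_i$ equal to $k$ except possibly one in $(k,2k)$. Take a
greedy sequence of order $k_i^2$ in each $\SC_{k_i}$. Let $\Pi_n$ be the Cartesian product
of their prefixes of sizes $\lfloor n^{k_i/d}\rfloor$. The sets $\Pi_n$ are nested and
$|\Pi_n|\leq n$. Listing them one after the other, without repetition, gives a sequence with
$\Pi_n\subset\Xb_n$. Squared covering radii add in a product, so \eqref{cross} bounds
$\Gamma_n$. Finally, $|\Pi_{n'}|\geq n$ for $n'=\lfloor2^{d/k}\rfloor n$ or, failing that,
for the least $n'$ with $\lfloor n'^{\,k_i/d}\rfloor\geq\lfloor2n^{k_i/d}\rfloor$ for all
$i$. In both cases $n'\leq\lceil2^{d/k}n\rceil$, and each factor of $\Pi_{n'}$ has at most
$4n^{2k/d}$ points.\footnote{Indeed $k_i\leq2k-1$ and
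$\lceil2^{d/k}n\rceil\leq2^{d/k}n\,(1+2^{-d/k})$. If $k_i=k$, the factor has at most
$3n^{k/d}$ points. If $k_i>k$, use the real parameter $n'=2^{d/k}n$ in the definition of
$\Pi_{n'}$; the family remains nested and each factor has between $n^{k_i/d}$ and
$4n^{2k/d}$ points. Throughout, the list may be formed from this real-parameter family.}
\carre

\subsection{Parameter setting and lower bounds}

The values $q\in[5,25]$ recommended in \cite{NPR} were tuned in moderate dimension. The next
theorem shows that the order must grow faster than $d$ for the gap to vanish. Its first part
quantifies the observation, made in the appendix of \cite{NPR}, that optimal one-point and
two-point designs are not nested.

\begin{theorem}\label{T:lower}
Let $\SX=\SC_d$ with $d\geq3$.

\noindent(\textit{i}) Every sequence satisfies $\max\{\Gamma_1,\Gamma_2\}\geq1+3/(16d)$.

\noindent(\textit{ii}) Every greedy sequence of order $p\geq1$ satisfies, for an absolute
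constant $C$,
$$
\limsup_{n\to\infty}\Gamma_n\geq\exp\left(\frac{d}{6(p+2d)}-C\,\frac{\log d}{d}\right).
$$
\end{theorem}

The proof is in the appendix. Together, Theorems~\ref{T:cube} and~\ref{T:lower} establish
claims (\textit{i}) and (\textit{ii}) of the introduction.

\section{Designs in convex bodies}\label{S:convex}

Without a product structure, $\omega$ may remain of order $1/n$ well beyond the radius
$\CR_n^\star$. Convexity forces it to grow once this radius is doubled.

\begin{proposition}\label{P:doubling}
If a convex body of diameter $D$ is covered by $n$ balls of radius $r\leq D$, then
$$
n\,\omega(2r)\geq(n/256)^{1/\{129+24\log(D/r)\}} .
$$
\end{proposition}

The dimension does not appear in this inequality. The proof, given in the appendix, examines
which ball contains the midpoint of two independent random points. It follows the entropic
approach to sumset inequalities; see \cite{KM}.

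\begin{theorem}\label{T:convex}
(\textit{i}) Let $\SX$ be a convex body, let $p\geq2d$, and let $L$ and $\kappa$ be as in
Theorem~\ref{T:greedy}. If $d\geq48\log L$, every greedy sequence of order $p$ satisfies
$$
\Gamma_n\leq2\kappa\qquad\mbox{for all }n\geq2^{16}L^{258+48\log A}.
$$

\noindent(\textit{ii}) For every $a>0$ there is a constant $C_a$ with the following
property. Let $\overline\Gamma_d$ be the supremum of $\Gamma_n$ over convex bodies in
$\RR^d$ with $A\leq d^a$, over their greedy sequences of order $d^2$, and over
$n\geq\exp(C_a\log^2d)$. Then, as $d\to\infty$,
$$
2-o(1)\leq\overline\Gamma_d\leq2+O(\log d/d),
$$
where the implied constant depends on $a$.
\end{theorem}

\pf Let $r=\CR_n^\star$. Then $\log(D/r)\leq\log A+(\log n)/d$, and the assumptions of
(\textit{i}) give
$$
\{129+24\log(D/r)\}\log L\leq(129+24\log A)\log L+\tfrac12\log n\leq\log(n/256).
$$
Hence $n\,\omega(2r)\geq L$ by Proposition~\ref{P:doubling}, and Theorem~\ref{T:greedy}
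proves (\textit{i}).

For $p=d^2$, $A\leq d^a$ and $d$ large, we have $L\leq d^3$ and $\kappa=1+O(\log d/d)$. This
gives the upper bound in (\textit{ii}). The lower bound is proved in the appendix, for a
slightly thickened convex hull of $N=\lfloor\ee^{\sqrt d}\rfloor$ almost orthogonal unit
vectors and the size $n=N$. \carre

\begin{remark}[The hypercube bound does not extend to all convex bodies]\label{R:simplex}\rm
Consider the body just mentioned. The unit vectors are at mutual distances $\sqrt2+o(1)$,
and we show in the appendix that $\CR_N^\star\leq1/2+o(1)$ and
$\CR_{N-1}^\star\leq1/\sqrt2+o(1)$. Any sequence, greedy or not, satisfies
$$
\CR(\Xb_{N-1})+\CR(\Xb_N)\geq\sqrt2-o(1).
$$
This is clear if a ball $\SB(\xb_t,\CR(\Xb_N))$, $t\leq N$, contains two of the vectors.
Otherwise each of these $N$ balls contains exactly one, and the vector in the last ball is
at distance at least $\sqrt2-o(1)-\CR(\Xb_N)$ from $\Xb_{N-1}$. Consequently
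$\max\{\Gamma_{N-1},\Gamma_N\}\geq4-2\sqrt2-o(1)$, where $4-2\sqrt2>1.17$.

Moreover, a ball of fixed radius $s<1$ contains a bounded number of the vectors, so that
$\omega(s)=O(1/N)$. The factor $2$ in Proposition~\ref{P:doubling} therefore cannot be
reduced. \fin
\end{remark}

\section{Conclusions}

In the hypercube, greedy maximization of the integrated covering measure with $q+1=d^2$
produces one sequence whose prefixes all have a covering radius within a factor
$1+O(\log d/d)$ of the optimum. For convex bodies of polynomial aspect ratio, and sizes
beyond a quasi-polynomial threshold, the worst-case efficiency of the same method tends to
50\%.

Several questions remain open. In the hypercube, the smallest gap that a nested construction
can guarantee lies between the orders $1/d$ and $\log d/d$. In general convex bodies, we have
no guarantee of this kind below the size threshold of Theorem~\ref{T:convex}. Finally, we
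have not determined how large the finite candidate and integration sets of \cite{NPR} must
be for the bounds to persist.

\appendix
\bigskip
\noindent{\Large\bf Appendix}

\paragraph{Proof of Proposition~\ref{P:cube}.}
The reduction to a one-dimensional minimax problem is familiar from coverings of product
spaces and from source coding \cite{Ahlswede,Berger}. The truncation in Step~2 and the
interpolation in Step~3 keep the loss polynomial at every radius.

\smallskip\noindent{\it Step 1: consequences of the covering.}
Let $\xi$ be a probability measure on $[0,1]$ and $\lambda>0$. One of the $n$ balls, with
center $\zb\in\SC_d$, has $\xi^{\otimes d}$-mass at least $1/n$. Hence
$\prod_i\int\ee^{-\lambda(y-z_i)^2}\xi(\dd y)\geq\ee^{-\lambda\sigma^2d}/n$, and
\begin{equation}\label{soft}
\max_{z\in[0,1]}\int\ee^{-\lambda(y-z)^2}\xi(\dd y)\geq\ee^{-\alpha-\lambda\sigma^2}.
\end{equation}
For $\xi$ uniform on $\{0,1\}$, $\lambda=2$ and $z=1/2+u$, the integral equals
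$\ee^{-1/2-2u^2}\cosh(2u)\leq\ee^{-1/2}$. Together with the volume bound and \eqref{Vd},
this gives
\begin{equation}\label{sigma}
\sigma^2\geq1/4-\alpha/2,\qquad\sigma^2\geq\ee^{-2\alpha}/(2\pi\ee).
\end{equation}

\noindent{\it Step 2: one-dimensional schemes.}
Put $\eta=(8k)^{-2}$ and $J=\log(1/\eta)$. A \emph{$\lambda$-scheme} consists of probability
measures $\nu$ and $P_y$, $y\in[0,1]$, on $[0,1]$ such that, for every $y$,
\begin{equation}\label{scheme}
\lambda(y-z)^2\leq J\ \ P_y\mbox{-a.s.},\qquad
\nu(\dd z)\geq\ee^{-\alpha-1/k+\lambda\{(y-z)^2-\sigma^2\}}P_y(\dd z).
\end{equation}
We show that a $\lambda$-scheme exists for every $\lambda>0$. Let
$h(u)=(\ee^{-\lambda u^2}-\eta)_+$ and, for a given $\xi$, let
$w=\max_{z\in[0,1]}\int h(y-z)\,\xi(\dd y)$. An interval of length $\lambda^{-1/2}$ has
$\xi$-mass at most $w/(\ee^{-1/4}-\eta)\leq2w$. Therefore, for every $z$,
$$
\int\ee^{-\lambda(y-z)^2/2}\xi(\dd y)\leq4w\sum_{j\geq0}\ee^{-j^2/2}\leq8w .
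$$
Since $\ee^{-\lambda u^2}-h(u)\leq\sqrt\eta\,\ee^{-\lambda u^2/2}$, the left-hand side of
\eqref{soft} is at most $w(1+1/k)$. Thus $w\geq\ee^{-\alpha-\lambda\sigma^2-1/k}$ for every
$\xi$. The minimax theorem for a continuous kernel on $[0,1]^2$ \cite{Sion} provides $\nu$
such that
$$
\int h(y-z)\,\nu(\dd z)\geq\ee^{-\alpha-\lambda\sigma^2-1/k}\qquad\mbox{for all }y\in[0,1].
$$
The measures $P_y(\dd z)\propto h(y-z)\,\nu(\dd z)$ then satisfy \eqref{scheme}.

We also need one explicit scheme. Let $m=\max\{1,\lfloor\ee^{\alpha-1}\rfloor\}$ and
$\lambda_0=2m^2$. Take $\nu$ uniform on the $m$ points $(2i-1)/(2m)$, and let $P_y$ be the
unit mass at a nearest such point. Then $\lambda_0(y-z)^2\leq1/2$, and \eqref{scheme}
follows from
$$
\log m+1/2-2m^2\sigma^2\leq\alpha .
$$
This holds by \eqref{sigma} if $m=1$, and because $\log m\leq\alpha-1$ otherwise. As
$m\geq\ee^{\alpha-1}/2$, \eqref{sigma} also gives $\lambda_0\sigma^2\geq c$, with
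$c=1/(4\pi\ee^3)$.

\smallskip\noindent{\it Step 3: interpolation between schemes.}
Let $\lambda_j=\lambda_0(1+1/k)^j$ for $0\leq j\leq j^*$, where $j^*$ is the first index
with $\lambda_j\sigma^2\geq J$. Then $j^*\leq k\log_2(J/c)+1=O(k^2)$. Choose a
$\lambda_j$-scheme at each level $j$, the explicit one at level $0$.

At stage $t=0$, all $k$ coordinates are at level $0$. At stage $t=jk+i$, with
$0\leq j<j^*$ and $1\leq i\leq k$, the first $i$ coordinates are at level $j+1$ and the
others at level $j$. There are $T=kj^*+1=O(k^3)$ stages. Let $\nu_t$ be the product of the
measures $\nu$ of the corresponding levels. By \eqref{fubini} applied to the average of the
$\nu_t$, it suffices to prove, for $s^2=(1+\eps)k\sigma^2$ and every $\yb\in\SC_k$, that
\begin{equation}\label{goal}
\sum_t\nu_t(\SB(\yb,s))\geq\ee^{-2}\eta\,\min\{1,\ee^{(c\eps-\alpha)k}\}.
\end{equation}

For each coordinate $i$ and each level, draw independently a variable with the law $P_{y_i}$
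of that level. Let $Z^t\in\SC_k$ collect the variables used at stage $t$, and let
$S_t=\|\yb-Z^t\|^2$. The point $Z^0$ is deterministic. If $S_0\leq s^2$, then
$\nu_0(\SB(\yb,s))\geq m^{-k}\geq\min\{1,\ee^{(1-\alpha)k}\}$, and \eqref{goal} holds.

Suppose that $S_0>s^2$. At the last stage, $S_t\leq kJ/\lambda_{j^*}\leq s^2$. When
$t=jk+i$, passing from stage $t-1$ to stage $t$ decreases the sum by at most $J/\lambda_j$.
Almost surely, therefore, there is a stage $t=jk+i$ at which $Z^t$ belongs to
$$
E_t=\{\zb:\ s^2-J/\lambda_j<\|\yb-\zb\|^2\leq s^2\}.
$$
Hence $\sum_t\mathrm{Prob}\{Z^t\in E_t\}\geq1$. By \eqref{scheme}, on $E_t$ the measure
$\nu_t$ dominates the law of $Z^t$ multiplied by
$$
\exp\{-\alpha k-1+\lambda_js^2-J-\lambda_{j+1}k\sigma^2\}
=\eta\exp\{-\alpha k-1+\lambda_j\sigma^2(\eps k-1)\}.
$$
This is at least $\ee^{-2}\eta\,\ee^{(c\eps-\alpha)k}$, because $\lambda_j\sigma^2\geq c$
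and $\eps k\geq1$. Summing over $t$ proves \eqref{goal}. \carre

\paragraph{Proof of Theorem~\ref{T:lower}.}
(\textit{i}) Put the origin at the center of the hypercube. Then
$\CR^2(\Xb_1)\geq d/4+\|\xb_1\|_1$. A vertex $\vb$ with $\langle\vb,\xb_2\rangle\leq0$
satisfies $\|\vb-\xb_2\|^2\geq d/4$ and $\|\vb-\xb_1\|^2\geq d/4-\|\xb_1\|_1$. Hence
$\CR^2(\Xb_1)+\CR^2(\Xb_2)\geq d/2$. The designs $\{\0b\}$ and $\{\pm(1/4,0,\ldots,0)\}$
give $(\CR_1^\star)^2+(\CR_2^\star)^2\leq d/2-3/16$. Therefore
$\max\{\Gamma_1,\Gamma_2\}\geq\{1-3/(8d)\}^{-1/2}\geq1+3/(16d)$.

(\textit{ii}) We return to $[0,1]^d$. Put $r_n=(nV_d)^{-1/d}$ and $\theta=d/(p+d)$. Let
$\gamma\geq1$ be such that $\CR(\Xb_n)\leq\gamma r_n$ for all large $n$; if there is no such
$\gamma$, then $\limsup_n\Gamma_n=\infty$. We bound the gain $g_n$ from both sides.

Since $\mu\{\xb:d(\xb,\Xb_n)\leq t\}\leq(t/r_n)^d$, we have $\Phi_n\geq\theta r_n^p$. For
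$m=\lceil\ee^2\gamma^dn\rceil$ and $n$ large,
$\Phi_m\leq\ee^{-2p/d}r_n^p\leq\theta^2r_n^p$. Consequently
\begin{equation}\label{g-low}
g_n\geq\frac{\Phi_n-\Phi_m}{m-n}\geq\frac{\theta(1-\theta)\,r_n^p}{\ee^2\gamma^dn}.
\end{equation}

No $\xb_n$ equals the vertex $\0b$: its Voronoi cell has positive volume, and a small move
from $\0b$ along the diagonal would decrease $\Phi$. As $d(\0b,\Xb_n)\to0$, there are
infinitely many $n$ with $\|\xb_n\|<d(\0b,\Xb_{n-1})$. Take a large such $n$, and put
$R=\gamma r_{n-1}\geq\|\xb_n\|$ and $\tau=R/\sqrt d$. The indicator of $\SB(\xb_n,R)$ is at
most $\exp\{d/2-\|\yb-\xb_n\|^2/(2\tau^2)\}$. Denoting by $F$ the standard normal c.d.f.\
and integrating over $[0,\infty)^d$, we obtain
$$
g_n\leq R^p\,\vol\{\SC_d\cap\SB(\xb_n,R)\}
\leq R^p(2\pi\ee\tau^2)^{d/2}\prod_{i=1}^dF(x_{n,i}/\tau).
$$
The function $F$ is increasing and concave on $[0,\infty)$, and the numbers $x_{n,i}/\tau$
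have mean at most one. The product is thus at most $F(1)^d\leq\ee^{-d/6}$, and \eqref{Vd}
gives
$$
g_n\leq3\sqrt d\,\ee^{-d/6}\,\gamma^{p+d}\,r_{n-1}^p/(n-1).
$$
We compare with \eqref{g-low}, let $n\to\infty$, and use $\theta(1-\theta)\geq1/(4pd)$.
This yields $\gamma^{p+2d}\geq\ee^{d/6}/(12\ee^2pd^{3/2})$, and hence
$$
\log\gamma\geq\frac{d}{6(p+2d)}-O\Bigl(\frac{\log d}d\Bigr).
$$
Finally, for $d\geq3$, equal balls cover $\RR^d$ with density at most
$d\log d+d\log\log d+5d$ \cite{Rogers}. It follows that
$\limsup_n\CR_n^\star/r_n\leq\exp\{O(\log d/d)\}$, which completes the proof. \carre

\paragraph{Proof of Proposition~\ref{P:doubling}.}
Fix a probability measure $\xi$ on $\SX$, and put $m=\sup_\zb\xi(\SB(\zb,2r))$. Let $U,U'$
be independent with law $\xi$, and let $G,G'$ be standard Gaussian vectors, independent of
each other and of $(U,U')$. For $t\geq0$ define
$$
W=\sqrt t\,U+G,\quad W'=\sqrt t\,U'+G',\quad i(t)=I(U;W),\quad
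v(t)=\Ex\|U-\Ex(U|W)\|^2 ,
$$
where $I$ denotes mutual information. We use two known results.
\begin{itemize}
\item The entropy power inequality \cite[Chap.~17]{CT}: the differential entropy of
$(W+W')/\sqrt2$ is at least that of $W$.
\item The identity $i(t)=\frac12\int_0^tv(u)\,\dd u$ \cite{GSV}, in which $v$ is
non-increasing and at most $D^2$.
\end{itemize}

By convexity, $M=(U+U')/2$ belongs to $\SX$. Let $Z$ be the center of the covering nearest
to $M$, with a fixed rule for ties, so that $\|M-Z\|\leq r$. The event $Z=\zb$ forces
$U'\in\SB(2\zb-U,2r)$, so it has conditional probability at most $m$ given $U$. The Shannon
entropies thus satisfy $H(Z|U)\geq\log(1/m)$ and $H(Z)\leq\log n$. Fixing any
$\ell>\log(nm)$, we have
$$
0\leq I(Z;U)<\ell .
$$

Let $Y=(W+W')/\sqrt2$, which is $\sqrt{2t}\,M$ plus independent standard Gaussian noise. The
entropy power inequality gives $I(M;Y)\geq i(t)$. Since
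$\Ex\|Y-\sqrt{2t}\,Z\|^2\leq d+2tr^2$, the Gaussian maximum-entropy bound gives
$I(M;Y|Z)\leq tr^2$. As $Z$ is a function of $M$,
\begin{equation}\label{key}
I(Z;W,W')\geq I(Z;Y)=I(M;Y)-I(M;Y|Z)\geq i(t)-tr^2 .
\end{equation}
On the other hand, $Z$ is a function of $U'$ once $U$ is given. Therefore
\begin{align*}
I(Z;Y)&\leq I(Z;U)+I(U';Y|U)\leq\ell+i(t/2),\\
I(Z;U,W,W')&\leq I(Z;U)+I(U';W'|U)\leq\ell+i(t).
\end{align*}
Subtracting \eqref{key} from each of these, we obtain for every $t$
\begin{equation}\label{two}
i(t)-i(t/2)\leq\ell+tr^2,\qquad I(Z;U|W,W')\leq\ell+tr^2 .
\end{equation}

Now take $t=4\ell/r^2$ and $k=\lceil2\log_2(D/r)\rceil$. The first inequality in \eqref{two}
gives $t\,v(t)/4\leq5\ell$, that is, $v(t)\leq5r^2$. Iterated $k$ times, it gives
$$
i(t)\leq2^{-k}tD^2/2+k\ell+2tr^2\leq(k+10)\ell .
$$
Consider the following estimator of $U$:
$$
\widehat U=Z+\{\Ex(U|W)-\Ex(U'|W')\}/2 .
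$$
By the second inequality in \eqref{two},
$$
I(U;\widehat U)\leq I(U;W,W',Z)\leq i(t)+5\ell\leq(k+15)\ell .
$$
Its error is
$$
U-\widehat U=\tfrac12\bigl[\{U-\Ex(U|W)\}-\{U'-\Ex(U'|W')\}\bigr]+(M-Z).
$$
Exchanging $(U,G)$ and $(U',G')$ changes the sign of the first term and preserves the
second, so the two terms are orthogonal in $L^2$. Hence
$\Ex\|U-\widehat U\|^2\leq v(t)/2+r^2\leq7r^2/2$.

By Markov's inequality, the event $\|U-\widehat U\|\leq2r$ has probability at least $1/8$.
Under the product of the marginal laws, it has probability at most $m$. The data processing
inequality then gives $I(U;\widehat U)\geq\frac18\log(1/m)-\log2$. Letting $\ell$ decrease
to $\log(nm)$, we conclude that
$$
\log n=\log(nm)+\log(1/m)\leq(8k+121)\log(nm)+\log256 .
$$
Since $8k+121\leq129+24\log(D/r)$ and $\xi$ is arbitrary, the result follows. \carre

\paragraph{Proof of the lower bound in Theorem~\ref{T:convex}(\textit{ii}).}
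Let $N=\lfloor\ee^{\sqrt d}\rfloor$. For large $d$ there are unit vectors
$\vb_1,\ldots,\vb_N$ with $|\langle\vb_i,\vb_j\rangle|\leq d^{-1/8}$ for $i\neq j$. Indeed,
by Hoeffding's inequality, two independent uniform points of $\{\pm d^{-1/2}\}^d$ violate
this condition with probability at most $2\exp(-d^{3/4}/2)$. Let $\SX$ be the Minkowski sum
$$
\SX=\mathrm{conv}\{\vb_1,\ldots,\vb_N\}+\SB(\0b,1/\log d).
$$
For large $d$ we have $D\leq2$, $A\leq2\log d\leq d^a$ and $N\geq\exp(C_a\log^2d)$.

For each $\yb\in\SX$, fix a probability vector $\bar y\in\RR^N$ with
$\|\yb-\sum_i\bar y_i\vb_i\|\leq1/\log d$. Uniformly over $\yb$ and over vectors
$w\in\RR^N$ with $\|w\|_1\leq1$,
$$
\Bigl\|\yb-\sum_iw_i\vb_i\Bigr\|^2=\|\bar y-w\|^2+o(1),
$$
and similarly $\|\yb-\xb\|^2=\|\bar y-\bar x\|^2+o(1)$ for $\xb\in\SX$. All $o(1)$ terms
below are uniform in $n$ as $d\to\infty$.

Let $e_1,\ldots,e_N$ be the canonical basis of $\RR^N$. If $\bar y_i$ is the largest
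coordinate of $\bar y$, then $\|\bar y\|^2\leq\bar y_i$. Hence $\|\bar y-e_i/2\|^2\leq1/4$
and $\|\bar y-(e_i+e_j)/2\|^2\leq1/2$ for $j\neq i$. The centers $\vb_i/2$, as in the
covering of Elekes \cite{Elekes}, show that $\CR_N^\star\leq1/2+o(1)$. The centers
$(\vb_i+\vb_{i+1})/2$ show that $\CR_{N-1}^\star\leq1/\sqrt2+o(1)$, as used in
Remark~\ref{R:simplex}.

It remains to prove that $\CR(\Xb_N)\geq1-o(1)$ for every greedy sequence of order $p=d^2$.
The reason is that each greedy point serves many vertices at once, and improves them only
slightly. Let $w^t$ be the probability vector of $\xb_t$, and define
$$
f_i^t=1-\|e_i-w^t\|^2=2w_i^t-\|w^t\|^2,\qquad
b_n=\min_i\max_{t\leq n}f_i^t,\qquad H_n=\max_i\max_{t\leq n}w_i^t .
$$
Both $b_n$ and $H_n$ are non-decreasing, and $-H_n\leq f_i^t\leq2H_n$ for $t\leq n$. If
$c_S$ is the uniform probability vector on a nonempty index set $S$, then
\begin{equation}\label{sumf}
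\sum_{i\in S}f_i^t=1-|S|\,\|w^t-c_S\|^2\leq1 .
\end{equation}
We have $\max_id^2(\vb_i,\Xb_n)=1-b_n+o(1)$, so the goal is $b_N\leq o(1)$.

\smallskip\noindent{\it Step 1: an exchange argument.}
Let $\SW_n=\{\yb\in\SX:\|\yb-\xb_n\|=d(\yb,\Xb_n)\}$. We claim that
\begin{equation}\label{exchange}
\zb,\ub\in\SX,\quad\SW_n\cup\{\ub\}\subset\SB(\zb,s)\quad\Longrightarrow\quad
d(\ub,\Xb_n)\leq s+o(1).
\end{equation}
We may assume $s\leq2$. Suppose that $d(\ub,\Xb_n)\geq s+3\delta$ for a fixed
$\delta\in(0,1)$, and replace $\xb_n$ by $\zb$. The $p$th power of the distance to the
design increases by at most $s^p$ at any point. On $\SB(\ub,\delta)$, it decreases by at
least $(s+2\delta)^p-(s+\delta)^p\geq(s+2\delta)^p/2$ for large $d$. By \eqref{homothety},
the change in $\Phi$ is at most
$$
s^p-\tfrac12(\delta/2)^d(s+2\delta)^p .
$$
This is negative for large $d$, since $s+2\delta\geq(1+\delta)s$ and $p=d^2$. It contradicts
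the choice of $\xb_n$ and proves \eqref{exchange}. Taking $n=1$, $\zb=\sum_i\vb_i/N$ and
$s=1+o(1)$, we get in particular $b_n\geq b_1\geq-o(1)$.

\smallskip\noindent{\it Step 2: the new point is close to a centroid.}
Fix an integer $K\geq5$. Suppose that $5\leq k\leq K$ and $b_n<1/(k+1)$. Let $T$ be the set
of indices $i$ such that $\bar y_i\geq1-2/k$ for some $\yb\in\SW_n$. We show that
$|T|\geq k$ for large $d$.

If not, choose a set $S$ of size $k$ containing $T$ and an index $i_0$ at which the minimum
defining $b_n$ is attained. Let $\yb\in\SW_n$, with largest coordinate $\bar y_i$. Then
$$
\|\bar y-c_S\|^2\leq\bar y_i-\frac2k\sum_{j\in S}\bar y_j+\frac1k\leq1-\frac1k ,
$$
since either $\bar y_i<1-2/k$ or $i\in S$. Also $\|e_{i_0}-c_S\|^2=1-1/k$. Now
\eqref{exchange}, with $\ub=\vb_{i_0}$ and $\zb=\sum_{j\in S}\vb_j/k$, gives
$b_n\geq1/k-o(1)$, a contradiction.

Choose $T_n\subset T$ with $|T_n|=k$. Let $i\in T_n$, and let $\yb\in\SW_n$ satisfy
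$\bar y_i\geq1-2/k$. For every $t\leq n$,
$$
\sum_j\bar y_j(f_j^n-f_j^t)=\|\bar y-w^t\|^2-\|\bar y-w^n\|^2\geq-o(1).
$$
The terms with $j\neq i$ sum to at most $3H_n(1-\bar y_i)$, and
$(1-\bar y_i)/\bar y_i\leq4/k$. Maximizing over $t$, and then using \eqref{sumf}, we obtain
\begin{align}
f_i^n&\geq b_n-12H_n/k-o(1)\qquad(i\in T_n),\label{fA}\\
\|w^n-c_{T_n}\|^2&\leq1/k-b_n+12H_n/k+o(1).\label{fB}
\end{align}

\noindent{\it Step 3: each iteration makes little progress.}
Put $\beta=K^{-1/2}$, and consider the times $n$ with $b_n<1/6$. Apply Step~2 with $k=k_n$,
the largest $k\leq K$ such that $b_n<1/(k+1)$.

If $k_n=K$, then \eqref{fB} gives $\max_iw_i^n\leq1/K+\sqrt{13/K+o(1)}\leq5\beta$. If
$k=k_n<K$, then $b_n\geq1/(k+2)$, and \eqref{fB} gives
$$
\max_iw_i^n\leq1/k+\sqrt{3/k^2+12H_n/k}.
$$
When $\max_iw_i^n=H_n$, this last inequality implies $H_n\leq15/k\leq30b_n$. Applying these
bounds at the time where $H_n$ is attained, we find in all cases
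\begin{equation}\label{Hn}
H_n\leq30\max\{\beta,b_n\}.
\end{equation}

Suppose now that $\beta\leq b_n<1/6$. Then $k=k_n<K$ and $1-kb_n\leq2b_n$. With
$S=T_n\cup\{j:f_j^n>b_n\}$, it follows from \eqref{sumf}, \eqref{fA} and \eqref{Hn} that
\begin{align}
\sum_j(f_j^n-b_n)_+&=\sum_{j\in S}(f_j^n-b_n)+\sum_{j\in T_n}(b_n-f_j^n)_+\nonumber\\
&\leq1-kb_n+12H_n+o(1)\leq400\,b_n .\label{excess}
\end{align}

\noindent{\it Step 4: counting.}
Suppose that $b_N\geq\theta_1$ for arbitrarily large $d$, with $\theta_1\in(0,1/6]$ fixed.
Choose $K$ so large that $\theta_0=60\beta$ satisfies $\log(\theta_1/\theta_0)>400$.

For $\theta\in(\theta_0,\theta_1)$, let $\tau\leq N$ be the first time with
$b_\tau\geq\theta$. Every index $j$ satisfies $f_j^t\geq\theta$ for some $t\leq\tau$. The
time $t=\tau$ accounts for at most $1/\theta$ indices, by \eqref{sumf}. The times with
$b_t<\beta$ account for none, since then $f_j^t\leq2H_t\leq\theta_0$. Therefore
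$$
N-1/\theta_0\leq\#\{(t,j):\ t\leq N,\ \beta\leq b_t<\theta\leq f_j^t\}.
$$
Integrating against $\dd\theta/\theta$ over $(\theta_0,\theta_1)$ and using \eqref{excess},
we get
$$
(N-1/\theta_0)\log\frac{\theta_1}{\theta_0}\leq
\sum_{t\leq N:\ \beta\leq b_t<\theta_1}\ \sum_j\frac{(f_j^t-b_t)_+}{b_t}\leq400N ,
$$
which is false for large $d$. Hence $b_N\leq o(1)$ and $\Gamma_N\geq2-o(1)$. \carre

\end{document}
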